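# Certifying Overcomplete Independent Component Analysis via Generalized Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the model of independent component analysis (ICA), the Hessians of the cumulant generating function lie in the span of the rank-one matrices formed from the mixing components. We prove a converse that assumes no model. If a random vector has tail exponent larger than two and its Hessians lie in the span of $k$ generic symmetric rank-one $p\times p$ matrices, then it is a sum of independent one-dimensional sources. This holds for all $k\le p(p+1)/2-\lceil 2p/3\rceil+1$, which is beyond the range in which the span determines the mixing components. Both the bound on $k$ and the tail exponent are sharp. The proof has two steps: (a) the linear constraints force the complex zero set of the moment generating function to be a union of hyperplanes, and (b) a light-tailed vector has such a zero set if and only if it is a sum of independent sources. We also determine the span of the Hessians of every finitely supported distribution, and we obtain a test of the overcomplete model that is consistent against all bounded alternatives.

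## 1 Introduction

In *independent component analysis (ICA)*, an observation $x\in\mathbb R^p$ has the form

$$x=D\alpha=\sum_{i=1}^k\alpha_i d_i, \tag{1}$$

where the *sources* $\alpha_i$ are independent and the *mixing components* $d_i$ are the columns of $D$. In the *complete* setting, $D$ is invertible, and (1) says that the coordinates of $D^{-1}x$ are independent. In the *overcomplete* setting, $k>p$, the sources are in general not functions of $x$. It is then much less clear how to recognize a distribution that satisfies (1).

Podosinnikova et al. (2019) estimate $D$ from the Hessians of the cumulant generating function of $x$. These *generalized covariances* were introduced for complete ICA by Yeredor (2000). Under (1), they lie in

$$W(D):=\mathrm{Span}\{d_1d_1^\top,\dots,d_kd_k^\top\}.$$

The algorithm first computes their span and then searches it for rank-one matrices by semidefinite programming. FOOBI (De Lathauwer et al., 2007) obtains the same subspace from the fourth-order cumulant.

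The first step can be run on data that need not satisfy (1), such as image patches. We therefore ask: *if the generalized covariances of an otherwise arbitrary random vector lie in $W(D)$, must the vector have independent sources?*

For invertible $D$ the answer is yes, because a function with diagonal Hessian is a sum of functions of one variable (Lin, 1998; Theis, 2004). For $k>p$ we know of no earlier converse. Identifiability theorems (Eriksson and Koivunen, 2004; Wang and Seigal, 2024) assume that (1) holds and ask whether $D$ is unique. Tests based on estimated sources (Matteson and Tsay, 2017; Hallin et al., 2024) need an invertible $D$.

The closest work is that of Schkoda and Drton (2023), who test overcomplete models through the rank of a matrix of stacked cumulants. When all orders from two upward are stacked, the row space of that matrix is the span of the generalized covariances. Their conditions are necessary. They prove sufficiency in the complete case, at the level of second and third cumulants.

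There are two obstacles to a converse. First, a function whose Hessians lie in $W(D)$ need not split into functions of one variable. Second, when it does split, the summands need not be cumulant generating functions. Laws whose characteristic functions factor in such a formal way have been studied by Kagan (1988) and Kagan and Klebanov (2010).

We show that light tails remove both obstacles, and we make three contributions:

- **(a)** We characterize ICA distributions by the complex zeros of the moment generating function (Theorem 2.1).
- **(b)** We prove the converse above and find the exact number of generic components up to which it holds (Theorems 2.2 and 2.3).
- **(c)** We show that, for finitely supported laws, every linear relation among generalized covariances comes from a convolution factorization (Theorem 2.4).

Section 2 states these results. Section 3 gives examples, including a counterexample with Gaussian tails, and the test. The proofs are in the appendices.

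## 2 Independence via Generalized Covariances

### 2.1 Overview

Let $p\ge2$. Let $\mathcal S_p$ be the space of real symmetric $p\times p$ matrices, of dimension $m:=p(p+1)/2$. For a random vector $x$, put

$$F(z):=\mathbb E\,e^{z^\top x},\qquad \phi(t):=\log F(t),\qquad \mathcal C_x(t):=\nabla^2\phi(t),$$

where $z\in\mathbb C^p$ and $t\in\mathbb R^p$. The generalized covariance $\mathcal C_x(t)$ is the covariance of $x$ after its law is tilted by the weight $e^{t^\top x}/F(t)$. We study

$$W_x:=\mathrm{Span}\{\mathcal C_x(t):t\in\mathbb R^p\},\qquad Z:=\{z\in\mathbb C^p:F(z)=0\}.$$

By analyticity, $W_x$ does not change if $t$ is restricted to a neighborhood of the origin.

Step I passes from a constraint on $W_x$ to the shape of $Z$. Step II constructs the sources from $Z$.

### 2.2 Assumptions

**Assumption 2.1.** The vector $x$ is centered, and $\mathbb E\exp(\|x\|^\beta)<\infty$ for some $\beta>2$.

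Every bounded centered vector satisfies this assumption.

An **ICA representation** of $x$ is an equality in law $x=\sum_{i\in I}\alpha_id_i$, where $I$ is finite or countable. The $d_i$ are pairwise non-parallel unit vectors. The $\alpha_i$ are independent, centered and non-constant, with $\sum_i\mathrm{var}(\alpha_i)<\infty$.

A subspace $W\subseteq\mathcal S_p$ **certifies ICA** if every $x$ that satisfies Assumption 2.1 and $W_x\subseteq W$ has an ICA representation.

An **atom** of $W$ is a matrix $dd^\top\in W$ with $d$ a real unit vector. For a real or complex subspace $L$, let $\mathcal S(L):=\mathrm{Span}\{vv^\top:v\in L\}$. A **real plane** of $W$ is a two-dimensional subspace $L\subseteq\mathbb R^p$ with $\mathcal S(L)\subseteq W$. A **complex plane** of $W$ is a two-dimensional subspace $L\subseteq\mathbb C^p$ with $\mathcal S(L)\subseteq W_{\mathbb C}$, the complexification of $W$.

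Transposes never involve conjugation, and $\langle A,B\rangle:=\mathrm{Tr}(AB)$.

### 2.3 Step I: From the Subspace to Hyperplanes

We give two conditions under which $Z$ is a union of affine hyperplanes. The first applies to derivatives of any order.

**Lemma 2.1.** *Let $T$ be a space of symmetric tensors of order $r\ge2$. Suppose that the only real unit vectors $d$ with $d^{\otimes r}\in T$ are $\pm d_1,\dots,\pm d_k$. If $x$ satisfies Assumption 2.1 and $\nabla^r\phi(t)\in T$ for all $t$, then $Z$ is a union of hyperplanes with normals among the $d_i$.*

The second allows a continuum of atoms.

**Lemma 2.2.** *If $x$ satisfies Assumption 2.1 and $W_x$ has no complex plane, then $Z$ is a union of hyperplanes.*

**Intuition.** The generalized covariance extends to complex arguments and has a double pole along $Z$. The leading coefficient is a rank-one matrix formed from the normal of $Z$, and the next coefficient is the curvature of $Z$. Both obey the linear constraints that define $W_x$. Differentiating these constraints shows that nonzero curvature produces a whole plane of rank-one matrices (Appendix B).

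### 2.4 Step II: From Hyperplanes to Sources

**Theorem 2.1.** *Under Assumption 2.1, $x$ has an ICA representation if and only if $Z$ is a union of hyperplanes. In that case the representation is unique up to order and signs, its components $d_i$ are the normals of the hyperplanes, and $W_x=\mathrm{Span}\{d_id_i^\top:i\in I\}$.*

**Intuition.** Grouping parallel hyperplanes gives a factorization $F(z)=\prod_i f_i(d_i^\top z)$. The difficulty is to show that each $f_i$ comes from a probability distribution.

To do so, we tilt the law of $x$ far in a direction orthogonal to $d_i$. This leaves the hyperplanes with normal $d_i$ in place and moves all the others. The tail assumption makes the other hyperplanes sparse enough that their total contribution tends to zero along a sequence of tilts. Thus $f_i$ is a limit of moment generating functions (Appendix C).

### 2.5 Certifying Subspaces

Combining the two steps gives the main result.

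**Theorem 2.2.** *A subspace $W\subseteq\mathcal S_p$ certifies ICA if it has finitely many atoms, or if it has no complex plane. It does not certify ICA if it has a real plane.*

The same argument characterizes the model with a prescribed mixing matrix.

**Corollary 2.1.** *Let $D$ have pairwise non-parallel unit columns, and let $r\ge2$. Suppose that $T:=\mathrm{Span}\{d_i^{\otimes r}\}$ contains $d^{\otimes r}$ for no real unit vector $d$ other than the $\pm d_i$. Under Assumption 2.1, the following are equivalent:*

1. *$x=D\alpha$ in law, for some independent sources, possibly zero.*
2. *$\nabla^r\phi(t)\in T$ for all $t$.*

For $r=2$, the hypothesis on $D$ is exactly the identifiability condition of Wang and Seigal (2024, Theorem 1.5). So whenever the search for atoms in $W(D)$ has the intended answer, the inclusion $W_x\subseteq W(D)$ is equivalent to the model itself. For $r\ge k$, the hypothesis on $T$ always holds.

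**Phase Transition.** For generic $D$, the space $W(D)$ has no additional atoms when $k\le p(p-1)/2$, and it has additional atoms when $k>p(p-1)/2+1$ (Wang and Seigal, 2024, Theorem 1.9). Certification continues past this point.

**Theorem 2.3.** *Let $k^\ast:=m-\lceil 2p/3\rceil+1$.*

1. *If $k\le k^\ast$, then $W(D)$ certifies ICA for every $D\in\mathbb R^{p\times k}$ outside a proper algebraic subset.*
2. *If $k^\ast<k\le m$, then $W(D)$ fails to certify ICA for a nonempty open set of $D$. The counterexamples are supported on three points.*

Thus about $2p/3$ generic linear relations among the $m$ entries of $\mathcal C_x(t)$ already force independent sources. When $W(D)$ has additional atoms, the representation may use them.

**Finitely Supported Laws.** For these laws we can describe $W_x$ with no hypothesis on the subspace.

**Theorem 2.4.** *Let $x$ be centered and finitely supported. Its law is a convolution $\mu_1*\cdots*\mu_s$ of finitely supported complex measures such that*

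$$W_x=\mathcal S(L_1)+\dots+\mathcal S(L_s),$$

*where $L_j\subseteq\mathbb R^p$ is spanned by the differences of the support points of $\mu_j$. Consequently, a subspace certifies ICA among finitely supported laws if and only if it has no real plane.*

## 3 Examples and Consequences

### 3.1 One Relation in Dimension Three

Let $p=3$, let $x$ satisfy Assumption 2.1, and suppose that under every small tilt

$$\mathrm{var}(x_1)+\mathrm{var}(x_2)=\mathrm{var}(x_3).$$

The form $q(v):=v_1^2+v_2^2-v_3^2$ is nondegenerate, so it vanishes on no plane in $\mathbb C^3$. By Theorems 2.1 and 2.2, $x$ is a sum of independent sources whose directions lie on the cone $q=0$. Any countable set of directions on this cone can occur, which is why we allow countable sums.

The relation can also be written without tilts. If $x'$ is an independent copy of $x$, then

$$2F(t)^2\,\mathcal C_x(t)=\mathbb E\big[(x-x')(x-x')^\top e^{t^\top(x+x')}\big].$$

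The hypothesis is therefore $\mathbb E[q(x-x')\mid x+x']=0$. In this form, Theorem 2.2 is a characterization by quadratic regression. Other quadratic regression conditions characterize Wishart-type laws (Letac and Wesołowski, 2008).

### 3.2 Gaussian Tails

The converse fails at $\beta=2$, already for $k=p+1$.

**Proposition 3.1.** *Let $k>p$, and suppose that any $p$ columns of $D$ are linearly independent. There is a centered $x$ with $\mathbb E\exp(\|x\|^2)<\infty$ and $W_x\subseteq W(D)$ that has no ICA representation, with any mixing components.*

A Gaussian vector is itself a sum of independent sources. Hence this $x$ is not an ICA model with additive Gaussian noise either.

### 3.3 Finite Sample Case: A Consistent Test

Let $\mathcal W$ be a compact family of $k$-dimensional subspaces that certify ICA. Define

$$\Delta:=\min_{W\in\mathcal W}\ \max_{\|t\|\le1}\ \mathrm{dist}(\mathcal C_x(t),W),$$

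and let $\widehat\Delta$ be the same quantity for the empirical law of $n$ independent observations.

**Corollary 3.1.** *Let $x$ be bounded and centered. As $n\to\infty$, the probability that $\widehat\Delta>n^{-1/3}$ tends to $0$ if $x$ has an ICA representation whose atoms all lie in one $W\in\mathcal W$. Otherwise it tends to $1$.*

## 4 Conclusion

For light-tailed data, the subspace computed in the first step of overcomplete ICA also certifies that independent sources exist. The generic range of this statement and its tail exponent are sharp.

Two questions remain open. Theorem 2.2 does not cover subspaces that have infinitely many atoms and a complex plane but no real plane; we settle that case only for finitely supported laws. Also, Corollary 3.1 is a pointwise consistency statement, and we do not bound the distance to the model in terms of $\Delta$.

## References

- E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.
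- L. De Lathauwer, J. Castaing, and J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Process.*, 2007.
- O. Debarre and L. Manivel. Sur la variété des espaces linéaires contenus dans une intersection complète. *Math. Ann.*, 1998.
- J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.*, 2004.
- L. Gruman. The regularity of growth of entire functions whose zeros are hyperplanes. *Ark. Mat.*, 1972.
- M. Hallin, S. Meintanis, and K. Nordhausen. Consistent distribution free affine invariant tests for the validity of independent component models. arXiv:2404.07632, 2024.
- J. Harris. *Algebraic Geometry: A First Course*. Springer, 1992.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.
- A. M. Kagan. New classes of dependent random variables and a generalization of the Darmois–Skitovich theorem to several forms. *Theory Probab. Appl.*, 1988.
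- A. M. Kagan and L. B. Klebanov. A class of multivariate distributions related to distributions with a Gaussian component. *IMS Collections*, 2010.
- G. Letac and J. Wesołowski. Laplace transforms which are negative powers of quadratic polynomials. *Trans. Amer. Math. Soc.*, 2008.
- J. K. Lin. Factorizing multivariate function classes. *Advances in Neural Information Processing Systems 10*, 1998.
- Yu. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors*. AMS, 1977.
- D. S. Matteson and R. S. Tsay. Independent component analysis via distance covariance. *J. Amer. Statist. Assoc.*, 2017.
- A. Podosinnikova, A. Perry, A. S. Wein, F. Bach, A. d'Aspremont, and D. Sontag. Overcomplete independent component analysis via SDP. *AISTATS*, 2019.
- J. F. Ritt. A factorization theory for functions $\sum a_ie^{\alpha_ix}$. *Trans. Amer. Math. Soc.*, 1927.
- D. Schkoda and M. Drton. Goodness-of-fit tests for linear non-Gaussian structural equation models. arXiv:2311.04585, 2023.
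- F. J. Theis. A new concept for separability problems in blind source separation. *Neural Comput.*, 2004.
- K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709, 2024.
- A. Yeredor. Blind source separation via the second characteristic function. *Signal Process.*, 2000.
- W. Zhao. Hessian nilpotent polynomials and the Jacobian conjecture. *Trans. Amer. Math. Soc.*, 2007.

## Appendix A: Technical Details

### A.1 Growth

Put $\rho:=\beta/(\beta-1)\in(1,2)$. Young's inequality gives $t^\top x\le\|t\|^\rho+\|x\|^\beta$. Together with Jensen's inequality, this yields

$$0\le\phi(t)\le C+\|t\|^\rho,\qquad |F(z)|\le F(\mathrm{Re}\,z). \tag{2}$$

So $F$ is entire, of order at most $\rho$, and positive on $\mathbb R^p$.

### A.2 Standard Facts

**(F1) Hadamard factorization.** Let $E(w):=(1-w)e^w$. An entire function $f$ on $\mathbb C$ of order less than $2$, with $f(0)=1$ and $f'(0)=0$, equals $\prod_jE(\zeta/\zeta_j)$, where the $\zeta_j$ are its zeros with multiplicity. An entire function of order at most $2$ with finitely many zeros is a polynomial times the exponential of a polynomial of degree at most $2$. We also use $|\log E(w)|\le|w|^2$ for $|w|\le1/2$.

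**(F2) Zero sets** (Chirka, 1989). The zero set of a nonzero entire function on $\mathbb C^p$ is a locally finite union of irreducible hypersurfaces. The regular points of the zero set are dense in each of them. Locally, the function is a nonvanishing factor times the product of their defining functions, raised to their multiplicities.

**(F3) Distributions** (Hörmander, 1983, Theorem 2.3.3). If a smooth function $P$ vanishes on the support of a distribution $U$ of finite order, then $P^NU=0$ for every $N$ larger than that order.

**(F4) Hyperplane sections** (Harris, 1992, Proposition 18.10). Let $X$ be an irreducible complex projective variety of positive dimension that spans its ambient space. A general hyperplane section of $X$ spans the hyperplane, and it is irreducible if $\dim X\ge2$.

The symmetric rank-one matrices form such a variety, of dimension $p-1$. Hence a general complex subspace of symmetric matrices of codimension $q\le p-1$ is spanned by its rank-one matrices. If $q\le p-2$, these form an irreducible projective variety of dimension $p-1-q$.

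## Appendix B: Proofs for Step I

### B.1 Expansion at a Zero

Let $Q$ belong to the complexification of $W_x^\perp$. By analytic continuation,

$$F\,\langle Q,\nabla^2F\rangle=\nabla F^\top Q\,\nabla F\quad\text{on }\mathbb C^p. \tag{3}$$

The rest of this subsection applies to any nonzero entire function that satisfies (3).

Near a regular point of $Z$, after permuting coordinates, write

$$F=u^\ell G,\qquad u(z)=z_1-g(z_2,\dots,z_p),$$

where $\ell\ge1$ and $G$ does not vanish. Put $\nu:=\nabla u$ and $H:=\nabla^2u$. Neither depends on $z_1$. Moreover, $\nu_1=1$ and the first row of $H$ is zero.

Dividing (3) by $F^2$ gives

$$0=-\frac{\ell\,\nu^\top Q\nu}{u^2}+\frac{\ell\,\mathrm{Tr}(QH)}{u}+\langle Q,\nabla^2\log G\rangle.$$

The last term is holomorphic. Comparing Laurent coefficients in $z_1$ gives the first two identities below, and differentiating the first gives the third:

$$\nu^\top Q\nu=0,\qquad \mathrm{Tr}(QH)=0,\qquad HQ\nu=0. \tag{4}$$

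They hold in a full neighborhood of the point. In particular, $\nu\nu^\top\in(W_x)_{\mathbb C}$.

To prove that $Z$ is a union of hyperplanes, it suffices to show that $\nu$ is constant near every regular point. Indeed, each irreducible component then shares an open piece with a hyperplane and therefore equals it.

### B.2 Proof of Lemma 2.1

By (2), $\phi$ is a tempered distribution. For each $Q\in T^\perp$ we have $\langle Q,\nabla^r\phi\rangle=0$, so the Fourier transform satisfies $\langle Q,\xi^{\otimes r}\rangle\widehat\phi=0$. Hence $\widehat\phi$ is supported in $\{0\}\cup\bigcup_i\mathbb Rd_i$.

Suppose that, at some regular point of $Z$, the normal $\nu$ lies in none of the lines $\mathbb Cd_i$. Choose real vectors $v_i\perp d_i$ with $v_i^\top\nu\ne0$, and put

$$P(\xi):=\Big(\xi_1\prod_i v_i^\top\xi\Big)^N.$$

By (F3), $P(\partial)\phi=0$ for large $N$. The meromorphic function $P(\partial)\log F$ therefore vanishes identically. However, if $h:=\deg P$, then

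$$P(\partial)\log F=\ell\,(-1)^{h-1}(h-1)!\,P(\nu)\,u^{-h}+O(|u|^{1-h}),$$

and $P(\nu)\ne0$. This is a contradiction.

Thus $\nu\in\bigcup_i\mathbb Cd_i$ at every regular point. Since $\nu$ is continuous and $\nu_1=1$, it is locally constant. ∎

### B.3 Proof of Lemma 2.2

We use the following elementary case of Bertini's theorem.

**Lemma B.1.** *If every matrix $M$ in a linear space of complex symmetric $r\times r$ matrices is singular, then some $w\ne0$ satisfies $w^\top Mw=0$ for all $M$ in the space.*

*Proof.* Let $M_0$ have the maximal rank $s<r$. After a congruence, $M_0=\mathrm{Diag}(I_s,0)$. The leading minor of size $s+1$ of $M_0+\varepsilon M$ vanishes for all $\varepsilon$, and it equals $\varepsilon M_{s+1,s+1}+O(\varepsilon^2)$. Take $w=e_{s+1}$. ∎

Work near a regular point of $Z$, and fix $Q$ as in B.1. Let $\delta:=\sum_b(Q\nu)_b\,\partial_b$. Differentiating $HQ\nu=0$ gives the Riccati equation $\delta H=-HQH$. Therefore

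$$\delta\,\mathrm{Tr}\big((QH)^j\big)=-j\,\mathrm{Tr}\big((QH)^{j+1}\big),\qquad j\ge1.$$

Since $\mathrm{Tr}(QH)$ vanishes identically, induction shows that all these traces vanish. Hence $QH$ is nilpotent. (A related link between harmonicity and nilpotent Hessians appears in Zhao, 2007.)

Suppose that $H$ has rank $r\ge1$ at some point. Write $H=UAU^\top$, where $U\in\mathbb C^{p\times r}$ has full column rank and $A$ is invertible. Since $QH=(QUA)U^\top$ is nilpotent, so is $U^\top QUA$. Thus $U^\top QU$ is singular for every $Q$.

Lemma B.1 now gives a vector $v=Uw\ne0$ with $v^\top Qv=0$ for every $Q$. As $v$ lies in the range of $H$, (4) also gives $v^\top Q\nu=0$ and $\nu^\top Q\nu=0$.

The vectors $v$ and $\nu$ are linearly independent, because $v_1=0$ and $\nu_1=1$. Their span is therefore a complex plane of $W_x$, contrary to the hypothesis. So $H=0$, and $\nu$ is locally constant. ∎

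## Appendix C: Proof of Theorem 2.1

### C.1 Counting Zeros

The proof of the next lemma combines Jensen's formula with the ridge inequality in (2). Both are standard tools for entire characteristic functions (Linnik and Ostrovskii, 1977).

**Lemma C.1.** *Let $f$ be the moment generating function of one coordinate of $x$, and let $\zeta_j$ be its zeros with multiplicity. Then*

$$\sum_j\frac1{|\zeta_j|\,|\mathrm{Im}\,\zeta_j|}<\infty.$$

*Proof.* Let $\psi:=\log f$ on $\mathbb R$. For real $s$ and $h>0$, the function

$$w\mapsto f(s+w)\,e^{-\psi(s)-\psi'(s)w}$$

equals $1$ at the origin. By (2) and convexity, on $|w|\le3h$ the logarithm of its modulus is at most $3h\,[\psi'(s+3h)-\psi'(s-3h)]$. Since $\log 3>1$, Jensen's formula bounds the number of zeros of $f$ within distance $h$ of $s$ by the same quantity.

Let $R\ge1$ and $0<\eta\le R$. Let $N(R,\eta)$ count the zeros with $|\zeta|\le R$ and $|\mathrm{Im}\,\zeta|\le\eta$. Take $h=2\eta$. Each such zero is within distance $h$ of every $s$ in some subinterval of $[-2R,2R]$ of length $h$. Integrating over $s$ gives

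$$h\,N(R,\eta)\le3h\int_{-2R}^{2R}[\psi'(s+3h)-\psi'(s-3h)]\,ds\le18h^2\,[\psi'(8R)-\psi'(-8R)].$$

The function $\psi$ is convex with minimum $\psi(0)=0$, so $|\psi'(s)|\le\psi(2s)/|s|$. By (2),

$$N(R,\eta)\le C\eta R^{\rho-1}.$$

In particular, the disc of radius $R$ contains at most $CR^\rho$ zeros, and the $j$-th smallest value of $|\mathrm{Im}\,\zeta|$ among them is at least $j/(CR^{\rho-1})$. Hence

$$\sum_{R/2<|\zeta_j|\le R}\frac1{|\zeta_j|\,|\mathrm{Im}\,\zeta_j|}\le C'R^{\rho-2}\log(2R).$$

These bounds are summable over $R=1,2,4,\dots$, because $\rho<2$. The remaining zeros are finite in number, and none is real. ∎

### C.2 The Product Formula

Assume that $Z$ is a union of hyperplanes. (Entire functions with such zero sets were studied by Gruman, 1972.)

A hyperplane $\{a^\top z=c\}$ meets $\mathbb R^p$ whenever $\mathrm{Re}\,a$ and $\mathrm{Im}\,a$ are linearly independent. Since $F>0$ on $\mathbb R^p$, we can list the hyperplanes of $Z$, with multiplicity, as

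$$\{z:a_j^\top z=c_j\},\qquad a_j\in\mathbb R^p,\quad\|a_j\|=1,\quad c_j\notin\mathbb R.$$

We choose the signs so that parallel normals are equal.

For $t\in\mathbb R^p$, the function

$$F_t(z):=\frac{F(t+z)}{F(t)}\,e^{-z^\top\nabla\phi(t)}$$

is the moment generating function of the tilted and recentered law. By (F2), the zeros of $\zeta\mapsto F_t(\zeta z)$, with multiplicity, are the numbers $(c_j-a_j^\top t)/(a_j^\top z)$ for which $a_j^\top z\ne0$. Applying (F1) and setting $\zeta=1$ gives

$$F_t(z)=\prod_jE\!\left(\frac{a_j^\top z}{c_j-a_j^\top t}\right). \tag{5}$$

For the $l$-th coordinate of $x$, Lemma C.1 gives $\sum_j(a_j)_l^2/(|c_j|\,|\mathrm{Im}\,c_j|)<\infty$. Summing over $l$, we obtain

$$\sum_j\frac1{|c_j|^2}\le\sum_j\frac1{|c_j|\,|\mathrm{Im}\,c_j|}<\infty. \tag{6}$$

### C.3 Construction of the Sources

Fix one of the normals $d$, and put

$$J_d:=\{j:a_j=d\},\qquad f_d(\zeta):=\prod_{j\in J_d}E(\zeta/c_j).$$

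By (6), $f_d$ is entire. There are only countably many normals, so we can choose $v\in d^\perp$ such that $\theta_j:=a_j^\top v\ne0$ for every $j\notin J_d$. Define

$$S(s):=\sum_{j\notin J_d}|c_j-s\theta_j|^{-2}.$$

We claim that the average of $S$ over $[0,R]$ tends to zero as $R\to\infty$. For each $j\notin J_d$,

$$\frac1R\int_0^R\frac{ds}{|c_j-s\theta_j|^2}\le\frac{\pi}{R\,|\theta_j|\,|\mathrm{Im}\,c_j|}\longrightarrow0.$$

If $R|\theta_j|\ge|c_j|/2$, this average is at most $2\pi/(|c_j|\,|\mathrm{Im}\,c_j|)$. Otherwise the integrand is at most $4/|c_j|^2$. The claim follows from (6) and dominated convergence.

Choose $s_1,s_2,\dots$ with $S(s_n)\to0$. Since $d^\top v=0$, formula (5) gives, for every $\zeta\in\mathbb C$,

$$F_{s_nv}(\zeta d)=f_d(\zeta)\prod_{j\notin J_d}E\!\left(\frac{\zeta\,a_j^\top d}{c_j-s_n\theta_j}\right)\longrightarrow f_d(\zeta).$$

Here we used that, for large $n$, the logarithm of the last product has modulus at most $|\zeta|^2S(s_n)$.

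On the imaginary axis, the left-hand sides are characteristic functions. By Lévy's continuity theorem, $\omega\mapsto f_d(\mathrm i\omega)$ is the characteristic function of a real random variable $\alpha_d$. This variable is centered, since $f_d'(0)=0$, and non-constant, since $f_d$ has a zero. Moreover,

$$\mathrm{var}(\alpha_d)=f_d''(0)\le\sum_{j\in J_d}|c_j|^{-2}.$$

Take the $\alpha_d$ to be independent. By (6), the series $\sum_d\alpha_d\,d$ converges in $L^2$. Its characteristic function is $\xi\mapsto\prod_df_d(\mathrm i\,d^\top\xi)$, which equals $F(\mathrm i\xi)$ by (5) with $t=0$. This is an ICA representation of $x$.

### C.4 Necessity and Uniqueness

Conversely, let $x=\sum_i\alpha_id_i$ be an ICA representation. Every subsum $y$ is independent of the centered remainder, so $\mathbb E\,e^{t^\top y}\le F(t)$ by Jensen's inequality. The moment generating functions of all subsums are therefore entire and locally uniformly bounded.

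The tails $y_N:=\sum_{i>N}\alpha_id_i$ tend to zero in probability, and $e^{z^\top y_N}$ is bounded in $L^2$. Hence $\mathbb E\,e^{z^\top y_N}\to1$ pointwise, and locally uniformly by Montel's theorem.

Let $f_i$ be the moment generating function of $\alpha_i$. On any compact set and for large $N$, the function $F$ equals $\prod_{i\le N}f_i(d_i^\top z)$ times a nonvanishing factor. So $Z$ consists of the hyperplanes $\{d_i^\top z=c\}$ with $f_i(c)=0$, with the same multiplicities. Up to this point we have used only that $F$ is finite on $\mathbb R^p$.

Under Assumption 2.1, each $f_i$ has order less than $2$. By (F1), it is determined by its zeros, and it has at least one because $\alpha_i$ is non-constant. This proves uniqueness and identifies the $d_i$ with the normals.

Finally, B.1 gives $d_id_i^\top\in W_x$ for every $i$. Differentiating the logarithm of the locally uniformly convergent product $F(z)=\prod_if_i(d_i^\top z)$ gives the reverse inclusion $W_x\subseteq\mathrm{Span}\{d_id_i^\top\}$. ∎

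## Appendix D: Certifying Subspaces

### D.1 Proofs of Theorem 2.2 and Corollary 2.1

The two sufficient conditions follow from Theorem 2.1, together with Lemma 2.1 for $r=2$ and with Lemma 2.2, respectively.

Suppose that $L$ is a real plane of $W$. Let $x$ be uniform on three non-collinear points of $L$ with sum zero. Then $W_x\subseteq\mathcal S(L)\subseteq W$. An ICA representation would need at least two non-parallel sources, and would then have at least four support points. So none exists.

In Corollary 2.1, the first condition implies the second by the chain rule. The second implies the first by Lemma 2.1 and Theorem 2.1.

To see that the hypothesis on $T$ holds for $r\ge k$, let $d$ be parallel to no $d_i$, and choose $v_i\perp d_i$ with $v_i^\top d\ne0$. The degree-$r$ form $(d^\top\xi)^{r-k}\prod_iv_i^\top\xi$ vanishes at every $d_i$ but not at $d$. ∎

### D.2 Proof of Theorem 2.3

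Put $q:=m-k$. Then $k\le k^\ast$ if and only if $3q>2(p-2)$. This is the classical dimension count for lines on an intersection of quadrics (see Debarre and Manivel, 1998). We need it for subspaces spanned by real atoms.

**Part 1.** Having no complex plane passes to subspaces, so it suffices to treat $k=k^\ast$. Then $q\le p-1$.

For a fixed plane $L\subseteq\mathbb C^p$, the $k$-dimensional complex subspaces that contain the three-dimensional space $\mathcal S(L)$ have codimension $3q$ in the Grassmannian, if there are any. The planes form a projective variety of dimension $2(p-2)<3q$. So the subspaces that have a complex plane form a proper closed subvariety $\mathcal B$.

By (F4), some subspace outside $\mathcal B$ has a basis of $k$ complex rank-one matrices. Choose a homogeneous polynomial of positive degree in the Plücker coordinates that vanishes on $\mathcal B$ but not at this subspace. Evaluating it at $d_1d_1^\top\wedge\dots\wedge d_kd_k^\top$ gives a nonzero polynomial in $D$. Whenever this polynomial does not vanish at a real $D$, the space $W(D)$ has no complex plane, and Theorem 2.2 applies.

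**Part 2.** Now $3q\le2(p-2)$. If $q=0$, then $W(D)=\mathcal S_p$ for generic $D$, and this space has a real plane. So let $q\ge1$, and use coordinates $(y_1,y_2,w)$ with $w\in\mathbb R^{p-2}$.

To a block of three coordinates $w_1,w_2,w_3$, assign the two quadratic forms

$$y_1w_1+y_2w_2,\qquad y_1w_2+y_2w_3.$$

Use disjoint blocks to obtain $q$ forms. If $q$ is odd, the last block has two coordinates and only the first form. This requires $\lceil3q/2\rceil\le p-2$ coordinates.

On the plane $w=y_1a+y_2b$, the two displayed forms have the coefficients

$$(a_1,\ b_1+a_2,\ b_2),\qquad(a_2,\ b_2+a_3,\ b_3).$$

These are independent linear functions of $(a,b)$. By the implicit function theorem, every $q$-tuple of real forms close to ours vanishes on a real plane close to $\{w=0\}$.

The gradients of our forms at $(y_1,y_2,w)=(1,0,0)$ are also independent. So the real common zeros of every nearby tuple contain a manifold of dimension $p-q$.

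Choose a nearby real tuple that is general in the sense of (F4), and let $W$ be its orthogonal complement in $\mathcal S_p$. The complex common zeros of the tuple form an irreducible cone of dimension $p-q$, in which the real zeros are therefore Zariski dense. By (F4), $W$ is spanned by real atoms, say $W=W(D_0)$.

For every $D$ close to $D_0$, the space $W(D)$ is close to $W$ and so has a real plane. Apply D.1. ∎

### D.3 Proof of Theorem 2.4

The case $x=0$ is trivial. Otherwise, let $\Gamma\cong\mathbb Z^N$ be the additive group generated by the support of $x$. The exponential sums $\sum_{\gamma\in\Gamma}c_\gamma e^{\gamma^\top z}$ form a ring of Laurent polynomials, as in Ritt (1927). Factor $F=F_1\cdots F_s$ into irreducible elements of this ring, and let $\mu_j$ be the measure given by the coefficients of $F_j$.

Up to an exponential factor, $F_j$ is invariant under translations by $L_j^\perp$. Hence $\nabla^2\log F_j$ takes values in $\mathcal S(L_j)_{\mathbb C}$, and $W_x\subseteq\sum_j\mathcal S(L_j)$. For the reverse inclusion it suffices to show that every $Q\in W_x^\perp$ vanishes on $L_1\times L_1$.

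**Choice of a zero.** No proper nonempty subsum of the terms of $F_1$ is divisible by $F_1$. Indeed, Newton polytopes add under multiplication, so the quotient would be a constant, which is impossible.

The ideal $(F_1)$ is prime. By the Nullstellensatz, there is a character $\chi:\Gamma\to\mathbb C\setminus\{0\}$ at which $F_1$ vanishes and none of these subsums does.

Multiplying each coefficient $c_\gamma$ by $\chi(\gamma)$ is a ring automorphism that commutes with differentiation. It preserves (3) and the spaces $L_j$. After applying it, we may assume that $F_1(0)=0$ and that no proper nonempty subsum of $F_1$ vanishes anywhere in a neighborhood $\mathcal N$ of $0$.

This has the following consequence:

$$z\in\mathcal N\ \text{ and }\ F_1(z+\zeta v)=0\text{ for all small }\zeta\quad\Longrightarrow\quad b^\top v=0\text{ for all }b\in L_1. \tag{7}$$

To see this, group the terms of $F_1$ by the value of $\gamma^\top v$. Distinct exponentials in $\zeta$ are linearly independent, so each group vanishes at $z$. There can therefore be only one group.

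**Two applications of (7).** By (F2), $\mathcal N$ contains a zero of $F_1$ that is a regular point of the zero set of $F$. Near this point the two zero sets coincide, and we use the notation of B.1.

By (4), both $u$ and $\nu$ are constant along the integral curves of the vector field $Q\nu$. The curves that start in the zero set are thus straight lines inside it. By (7), $b^\top Q\nu=0$ for every $b\in L_1$. This holds throughout a neighborhood, because $\nu$ does not depend on $z_1$.

It follows that $u$ is constant in the fixed direction $Qb$. Applying (7) again gives $b'^\top Qb=0$ for all $b,b'\in L_1$, as required.

Finally, if $W\supseteq W_x$ has no real plane, then every $L_j$ is a line. So $Z$ is a union of hyperplanes, and Theorem 2.1 applies. If $W$ has a real plane, the counterexample in D.1 is finitely supported. ∎

## Appendix E: Proofs for Section 3

### E.1 Proof of Proposition 3.1

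Normalize the columns of $D$. For $\tau>0$, consider the signed measure on $\mathbb R^k$ with density $\prod_i(1-\tau+\tau y_i^2)$ with respect to $\mathcal N(0,I_k)$. Its image under $D$ has Laplace transform

$$F(z)=\prod_{i=1}^k\big(1+\tau(d_i^\top z)^2\big)\,e^{(d_i^\top z)^2/2}. \tag{8}$$

With respect to $\mathcal N(0,DD^\top)$, the image has density

$$R_\tau(b)=\mathbb E\prod_i\big(1-\tau+\tau(b_i+g_i)^2\big),\qquad b:=D^\top(DD^\top)^{-1}x,$$

where $g$ is a standard Gaussian vector in $\ker D$.

**The density is positive for some $\tau>1$.** By the hypothesis on $D$, every $g_i$ has positive variance. So there is an $\varepsilon>0$ such that

$$\Pr\big[(b_i+g_i)^2\le\varepsilon(1+b_i^2)\big]\le\frac1{2k}$$

for all $i$ and all real $b_i$. (Use the Gaussian tail for large $|b_i|$ and the bounded density otherwise.) A union bound gives

$$R_1(b)\ge\tfrac12\varepsilon^k\prod_i(1+b_i^2).$$

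The polynomial $R_\tau-R_1$ has degree at most two in each $b_i$, and its coefficients tend to zero as $\tau\to1$. Hence $R_\tau>0$ everywhere for some $\tau>1$.

For this $\tau$, formula (8) defines a centered sub-Gaussian vector $x$ with $W_x\subseteq W(D)$ and $\mathbb E\|x\|^2=k(1+2\tau)$.

**There is no ICA representation.** Suppose there were one. By the first part of C.4, it would contain a source in each direction $d_i$, whose moment generating function has order at most two and exactly the simple zeros $\pm\mathrm i/\sqrt\tau$. By (F1), this function is

$$(1+\tau\zeta^2)\,e^{\sigma_i\zeta^2/2},\qquad\sigma_i\in\mathbb R.$$

Boundedness on the imaginary axis forces $\sigma_i>0$. By Fourier inversion, the source has a continuous density whose value at zero is a positive multiple of $1-\tau/\sigma_i$. So $\sigma_i\ge\tau$, and the variance $2\tau+\sigma_i$ is at least $3\tau$.

Summing over $i$ gives $k(1+2\tau)\ge3k\tau$, which contradicts $\tau>1$. Rescaling $x$ makes $\mathbb E\exp(\|x\|^2)$ finite and preserves the other properties. ∎

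### E.2 Proof of Corollary 3.1

By compactness and analyticity, $\Delta=0$ if and only if $W_x\subseteq W$ for some $W\in\mathcal W$. Since each $W\in\mathcal W$ certifies ICA, Theorem 2.1 shows that this is equivalent to the stated representation.

Let $\|x\|\le R$, and let $\widehat F$ be the empirical moment generating function. The empirical moment tensor of order $l$ has expected Frobenius error at most $R^l/\sqrt n$. Summing the power series gives

$$\mathbb E\max_{\|t\|\le1}\big\|\nabla^j(\widehat F-F)(t)\big\|\le \frac{R^je^R}{\sqrt n},\qquad j=0,1,2.$$

On the unit ball, $F$ and $\widehat F$ are at least $e^{-R}$, and their derivatives of order $j$ have norm at most $R^je^R$. The generalized covariances are therefore estimated uniformly with error $O_P(n^{-1/2})$. Hence $|\widehat\Delta-\Delta|=O_P(n^{-1/2})$, and both claims follow. ∎
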